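# Beyond Linear Acceleration: How Many Identical Agents Is a Team of Specialists Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Running $m$ copies of an agent collects data $m$ times faster. De Paola et al. (2025) asked whether giving the agents different policies can beat this factor, when data quality is measured by state entropy. We answer the question by determining how many identical agents are needed, in the worst case, to match $m$ specialized ones. With a fixed horizon $T$, no number suffices. For all large $T$, the specialists can keep an advantage of order $\log m$, the largest possible, over infinitely many copies of the best shared policy. Even in a deterministic grid-world, two specialists can beat any $o(T^{1/5})$ identical agents. With discounting and effective horizon $T$, the answer at any fixed accuracy is $\Theta(m\sqrt T)$. Both sides of each comparison use stationary policies, and no bound depends on the number of states.

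## 1. Introduction

*State entropy maximization* (Hazan et al., 2019) asks an agent without rewards to spread its visits over the environment. When a simulator can be replicated, the common practice is to run one policy in every replica. De Paola et al. (2025) proposed training one policy per replica to maximize the entropy of the pooled data. Their central question was whether such specialization can accelerate exploration by more than the number of replicas.

They supported a positive answer with grid-world experiments and a concentration bound for independent samples, and later scaled up the experiments (De Paola et al., 2026). This evidence does not exclude a better shared policy. Indeed, there is a natural candidate: under discounting, a single stationary policy reproduces the expected state distribution of any team (Puterman, 1994).

A warehouse with long dead-end aisles shows how this candidate can fail. A robot without memory can sweep an aisle quickly if it enters on some cells and returns on others, because its position then tells it which way it is going. Two robots may cover different cells using incompatible conventions. A policy that blends them keeps losing its direction and moves like a random walk. However, a shared policy need not imitate the team. To prove a separation, one must show that *every* shared policy is either narrow or slow.

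> *How many identical agents does it take to replace $m$ specialists?*
>
> *How much entropy is lost when fewer are available?*

**Original Contributions.** We measure the value of specialization against the best shared policy (Section 3) and prove the following.

- In the fixed-horizon model of De Paola et al., the worst-case entropy gap is $\Theta(\log m)$ for all large horizons and **any** number of identical agents. It tends to the maximum possible value, $\log m$, as the horizon grows (Section 4).
- A polynomial speed-up already occurs with two agents in a deterministic planar grid-world, for both entropy and support size (Section 4).
- Under discounting, $m$ specialists are worth $\Theta(m\sqrt T)$ identical agents. Deterministic specialists in a deterministic environment attain this order, and no team exceeds it, even with memory and communication (Section 5).

We know of no earlier proof that specialization gains more than a constant factor in this problem. All proofs are in Appendix A.

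## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathcal H$ for Shannon entropy, with natural logarithms. For a distribution $p$ and a positive function $b$, Jensen's inequality gives

$$\mathcal H(p)\le \log\sum_s b(s)-\sum_s p(s)\log b(s), \tag{1}$$

$$\mathcal H(p)\ge 2\sum_s p(s)\log b(s)-\log\sum_s p(s)^2b(s)^2. \tag{2}$$

**Interaction Model.** A reward-free Markov decision process (MDP) has finite state and action sets, a transition kernel, and an initial distribution $\mu$. Each agent acts in its own independent copy. As in De Paola et al. (2025), a *policy* is stationary: it maps the current state to a distribution over actions. We write $P^\pi$ for the state transition matrix of $\pi$.

**Empirical State Distributions.** Fix an integer $T\ge2$. Agent $i$ produces the distribution $\hat d^i(s)=\sum_{t\ge0}w_t\mathbf 1\{s^i_t=s\}$. We consider two choices of weights:

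- *Fixed horizon* (De Paola et al., 2025): $w_t=1/T$ for $t<T$, and $w_t=0$ afterwards.
- *Discounted* (Santos et al., 2025): $w_t=(1-\gamma)\gamma^t$.

Throughout, $\gamma=1-1/T$. The *pooled distribution* $\hat d$ of a team is the average of its members' distributions.

## 3. Problem Formulation

The finite-trials objective of a team, with one trajectory per agent, is $\mathcal J(\pi^1,\dots,\pi^m)=\mathbb E\,\mathcal H(\hat d)$. We write $\mathcal J_M(\pi)$ for its value when $M$ agents all follow $\pi$, and set $\mathcal J_\infty(\pi)=\mathcal H(\mathbb E\hat d^1)$. By concavity, $\mathcal J_1\le\mathcal J_M\le\mathcal J_\infty$.

**Definition 3.1 (Specialization Gap).** For $M\in\mathbb N\cup\{\infty\}$, let

$$\Delta(m,M,T)=\sup_{\text{MDPs}}\Big[\max_{\pi^1,\dots,\pi^m}\mathcal J(\pi^1,\dots,\pi^m)-\max_\pi\mathcal J_M(\pi)\Big].$$

**Definition 3.2 (Matching Number).** Let $N_\epsilon(m,T)$ be the least $M$ with $\Delta(m,M,T)\le\epsilon$, or $\infty$ if there is none.

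The superscripts "fix" and "disc" indicate the weights. Specialization beats linear acceleration when $N_\epsilon(m,T)/m$ is unbounded. Two elementary facts set the scale.

**Proposition 3.3.** *For either choice of weights:*

*(a) $\Delta(m,M,T)\le\log m$.*

*(b) If each of $M$ agents privately draws a uniform $i\in[m]$ and follows $\pi^i$ throughout, their expected entropy is at least $\mathcal J(\pi^1,\dots,\pi^m)-\log\big(1+\frac{m-1}{M}\big)$.*

By (b), assigning roles without duplication saves only a constant factor of agents. A larger speed-up must come from the impossibility of merging the roles into one policy.

## 4. Unbounded Acceleration with a Fixed Horizon

We begin with the original model.

> **Theorem 4.1.** Let $0<\delta\le1/100$ and $T\ge(2/\delta)^{32/\delta^2}$. For all $m\ge2$ and all $M\le\infty$,
> $$\Delta^{\rm fix}(m,M,T)\ \ge\ (1-5\delta)\min\Big\{\log m,\ \frac{\delta^2}{32}\log(mT)\Big\}-6\delta\log\frac2\delta .$$

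**Key Remarks.** Taking $\delta=1/100$ shows that $\Delta^{\rm fix}=\Theta(\log m)$, uniformly in $M$ and in all $T$ above an absolute constant. Letting $\delta$ decrease shows that, for each $m$, the gap tends to $\log m$ as $T\to\infty$, uniformly in $M$. In the extremal environments, infinitely many identical agents therefore do essentially no better than one specialist. Finally, $N^{\rm fix}_\epsilon(m,T)=\infty$ whenever $m\ge e^{2\epsilon}$ and $T$ is large in terms of $\epsilon$.

The construction uses random transitions and an absorbing state. Neither is needed for a polynomial speed-up. A *grid-world* is a finite set of cells of $\mathbb Z^2$ with one starting cell and four deterministic moves, where a move into a wall has no effect.

> **Theorem 4.2.** There is a grid-world for each fixed horizon $T$ such that, as $T\to\infty$:
>
> 1. Two deterministic policies together visit $(\frac53+o(1))T$ cells, with entropy $\log T+\frac23\log2+o(1)$.
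> 2. If $M=o(T^{1/5})$, then $M$ copies of any policy visit at most $(\frac43+o(1))T$ cells in expectation, with expected entropy at most $\log T+\log\frac43+o(1)$.

The entropy gap exceeds $1/6$ for large $T$. This gives a separation in the class of environments, and for both exploration metrics, used in the experiments of De Paola et al. (2025).

## 5. A Square-Root Law with Discounting

Theorem 4.1 exploits the hard deadline. Under discounting, infinitely many identical agents can match any team, so the question is how many are needed. We start with the lower bound, which also applies to competitors that use several policies.

> **Theorem 5.1.** Let $1\le c<m$ and $1/\eta\ge100$ be integers, and put $k=\lceil m/c\rceil$. Suppose that
> $$\max\{M,m\}\le \eta^6k^{-4}\,m\sqrt T .$$
> There are a deterministic MDP with one initial state, and $m$ deterministic policies, whose entropy exceeds the expected entropy of every team of $M$ agents using at most $j$ distinct policies by at least
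> $$\log\frac{m}{jc}-9\eta\log\frac k\eta .$$
> This holds for every $j\ge1$ and for both choices of weights.

For $c=1$, a team restricted to $j$ policies loses nearly $\log(m/j)$, although it may have far more than $m$ members.

For the upper bound we allow a *coordinated team*, whose actions may depend on the joint history and on shared randomness. Let $\nu(s,a)=\frac1m\sum_{i,t}\gamma^t\,\mathbb P(s^i_t=s,a^i_t=a)$ and $\nu(s)=\sum_a\nu(s,a)$. The team's *distilled policy* is $\bar\pi(a\mid s)=\nu(s,a)/\nu(s)$, defined arbitrarily where $\nu(s)=0$.

> **Theorem 5.2.** Under discounting, every coordinated team of $m$ agents in every MDP satisfies, for all $M\in\mathbb N$ and $\lambda\ge0$,
> $$\mathcal J_M(\bar\pi)\ \ge\ \mathbb E\,\mathcal H(\hat d)-e^{-\lambda}-\log\Big(1+8(2+\lambda)\frac{m\sqrt T}{M}\Big).$$

The two bounds meet at the same threshold.

> **Corollary 5.3.** Fix $\epsilon>0$. For all $m\ge e^{2\epsilon}$ and all $T$ large in terms of $\epsilon$,
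> $$N^{\rm disc}_\epsilon(m,T)=\Theta_\epsilon\big(m\sqrt T\big).$$
> Moreover, let $M\ge m\ge2$ and $y=m\sqrt T/M$. As $y\to\infty$,
> $$\min\{\log m,\tfrac15\log y\}-o(1)\ \le\ \Delta^{\rm disc}(m,M,T)\ \le\ \min\{\log m,\ \log y+4\}.$$

**Primary Insight.** A specialist can store its direction of travel in its position. We build environments in which a shared policy must erase this information in order to diversify. Its motion then becomes diffusive, which costs a factor $\sqrt T$. Theorem 5.2 shows that under discounting nothing worse can happen.

## 6. Related Work

**State Entropy Maximization.** Hazan et al. (2019) observed that stationary policies suffice for the discounted infinite-trials objective. Mutti et al. (2022) showed that memory helps a single agent in a single trial. In our lower bounds neither side has memory. Santos et al. (2025) bounded the difference between the finite-trials and infinite-trials values of a given policy. Their upper bound assumes a Lipschitz utility and grows with the number of states.

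**Exploration with Multiple Agents.** The closest works are De Paola et al. (2025, 2026), from which we take the objective and the question. Amir et al. (2025) define a similar heterogeneity gain and analyze it for one-shot task allocation. Barnea et al. (2026) trade the number of agents against the number of learning phases in an unknown MDP. Our lower bounds hold even when the MDP is known.

**Random Walks and Disjoint Paths.** Alon et al. (2011) study the speed-up of several identical walks over one. The square root in Theorem 5.2 is related to exploration bounds for undirected and Eulerian graphs (Barnes and Feige, 1996; Boczkowski et al., 2018). We borrow the Dirichlet-form viewpoint of the latter work. The switch in Theorem 5.1 is inspired by the gadgets of Fortune et al. (1980), and its analysis by the path-crossing argument of Karlin and McGregor (1959). Theorem 4.2 uses a non-reversible version of the disjoint-cuts argument of Nash-Williams (1959).

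## 7. Conclusions

Specialization can beat linear acceleration. The worst-case additional factor is infinite with a fixed horizon and of order $\sqrt T$ with discounting.

These results concern optimal stationary policies, not the cost of learning them, and the lower bounds do not cover policies with a clock or memory. The constants are large and have not been optimized. The sharp dependence on $\epsilon$, the coefficient of $\log y$ in Corollary 5.3, and the best exponent for grid-worlds remain open.

## A. Main Proofs

In the constructions, the number of actions may depend on the state. Duplicating actions gives a common action set.

### A.1. Proof of Proposition 3.3

(a) We have $\mathcal H(\hat d)\le\log m+\frac1m\sum_i\mathcal H(\hat d^i)$. Hence $\mathcal J\le\log m+\max_i\mathcal J_1(\pi^i)\le\log m+\max_i\mathcal J_M(\pi^i)$.

(b) Let $x_i$ be the fraction of agents that draw $i$. Given $x$, the pooled distribution is an average, over all ways of selecting one agent per drawn index, of mixtures with weights $x$. By concavity, its expected entropy is at least $\mathbb E\,\mathcal H(\sum_ix_i\hat d^i)$, where the $\hat d^i$ come from an independent run of the original team.

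Given that run, the mixture has mean $\hat d$. The loss is therefore at most $\mathbb E\,D_{KL}(\sum_ix_i\hat d^i\,\|\,\hat d)$. By data processing and Jensen's inequality, this is at most

$$\mathbb E\,D_{KL}(x\,\|\,\text{uniform})\le\log\Big(m\sum_i\mathbb Ex_i^2\Big)=\log\Big(1+\frac{m-1}M\Big).\qquad∎$$

### A.2. Proof of Theorem 4.1

**The Environment.** Let $\tau=\lceil\delta T\rceil$ and $K=T-2\tau-2\ge(1-3\delta)T$. Take a set of at most $2m$ *junction* states carrying functions $\chi_1,\dots,\chi_m$ with values $\pm1$ that have mean zero and are orthonormal under the uniform distribution. Nonconstant rows of a Sylvester–Hadamard matrix will do.

The initial state is *early* with probability $1-\delta$ and *late* otherwise. In either state the agent chooses some $i\in[m]$.

- From the early state it enters a path $i^+$ of $K$ states, and then a uniformly random junction with $\chi_i=+1$.
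- From the late state it enters a path $i^-$ of $K+\tau$ states, and then a uniformly random junction with $\chi_i=-1$.

At a junction the agent chooses one of $m$ *short* exits or one of $m$ *long* exits. A short exit enters a path of $\tau$ states. A long exit enters a path of $2\tau$ states with probability $3/4$, and an absorbing *sink* otherwise. The $2m$ exit paths are common to all junctions and end in the sink. All paths are directed and disjoint, and there are at most $2mT$ states besides the sink.

**The Cost of a Wrong Exit.** Let $\alpha$ be the probability that an early agent takes a short exit, and $\beta$ the probability that a late agent takes a long one. After the junction, an early agent has $2\tau$ steps left and a late agent has $\tau$. The expected mass of the sink is thus

$$z=\frac\tau T\Big[\frac{(1-\delta)(1+\alpha)}2+\frac{\delta\beta}4\Big]\ \ge\ z_0+\frac{\delta^2}4(\alpha+\beta),\qquad z_0=\frac{(1-\delta)\tau}{2T}. \tag{3}$$

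Specialist $i$ chooses $i$ at the start. It takes long exit $i$ where $\chi_i=+1$ and short exit $i$ elsewhere, so $\alpha=\beta=0$. Every path state visited by the team has pooled mass $1/(mT)$. Hence

$$\mathcal J(\pi^1,\dots,\pi^m)\ge(1-z_0-2/T)\log(mT). \tag{4}$$

**Diversity Forces Wrong Exits.** Fix any policy $\pi$. Let $p$ and $q$ be its action distributions at the early and late states. At each junction, let $g\in[-1,1]$ be the probability of a long exit minus that of a short one. With inner products taken under the uniform distribution,

$$1-2\alpha=\sum_ip_i\langle g,1+\chi_i\rangle,\qquad 1-2\beta=-\sum_iq_i\langle g,1-\chi_i\rangle .$$

Adding these and using Bessel's inequality gives

$$2-2(\alpha+\beta)=\sum_i(p_i+q_i)\langle g,\chi_i\rangle\le\|p+q\|_2\le\|p\|_2+1 .$$

So some $i$ has $p_i\ge\|p\|_2^2\ge1-4(\alpha+\beta)$. Let $u$ be the expected mass outside the path $i^+$, and let $v=(u-4\delta)_+\in[0,1-4\delta]$. Since $1-u=(1-\delta)p_iK/T$, we have $v\le4(\alpha+\beta)$. By (3), $z-z_0\ge\delta^2v/16$.

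**Comparing the Entropies.** Apply (1) to the expected state distribution, with weight $1/T$ on $i^+$, weight $\delta$ on the sink, and weight $\delta/(2mT)$ elsewhere. This gives

$$\mathcal J_\infty(\pi)\le2\delta+(1-z)\log(mT)-(1-u)\log m+u\log(2/\delta). \tag{5}$$

Put $\Lambda=\frac{\delta^2}{32}\log(mT)$ and $G=\min\{\log m,\Lambda\}$. The assumption on $T$ gives $\Lambda\ge\log(2/\delta)$. Subtracting (5) from (4) and using $u\le4\delta+v$, we find that the gap is at least

$$v\Lambda+(1-4\delta-v)\log m-4\delta\log(2/\delta)-2\delta-\tfrac2T\log(mT).$$

The first two terms sum to at least $(1-4\delta)G$. Since $\log m\le32G/\delta^2$, the assumption on $T$ also gives $\frac2T\log(mT)\le\delta G+\delta$. The claim follows. ∎

### A.3. An Energy Inequality

The proofs of Theorems 4.2 and 5.2 share a standard Dirichlet-form computation.

**Lemma A.1.** *Let $\pi$ be a policy and $\nu(s)=\sum_t\gamma^t\mathbb P_\pi(s_t=s)$. Suppose $V=r+\gamma P^\pi V$, and write $V_t=V(s_t)$. Then*

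$$\sum_t\gamma^t\,\mathbb E_\pi\big[(1-\gamma)V_t^2+\gamma(V_{t+1}-V_t)^2\big]\le2\sum_s\nu(s)r(s)V(s).$$

*Proof.* We have

$$2V_t(V_t-\gamma V_{t+1})=(1-\gamma)V_t^2+\gamma(V_{t+1}-V_t)^2+(V_t^2-\gamma V_{t+1}^2).$$

Multiply by $\gamma^t$, sum, and take expectations. The left side becomes $2\sum_s\nu rV$, and the last term telescopes to $\mathbb EV_0^2\ge0$. ∎

### A.4. Proof of Theorem 4.2

**The Maze.** Let $n=K=\lceil T^{1/5}\rceil$, and let $\ell$ be the least odd integer with $nK(3\ell+2)\ge T$. Then $\ell\sim T^{3/5}/3$ and $n\ell K\sim T/3$.

Start from the points $\{0,\dots,3n-1\}\times\{0,\dots,\ell\}$, and join consecutive points of height $0$ into a *baseline*. Group the columns into $n$ *towers* of three. *Level* $y\in[\ell]$ of a tower has five segments: three vertical ones between heights $y-1$ and $y$, and two horizontal *rungs* at height $y$. Scale the picture by $K$, so that each segment becomes a *corridor* of $K$ unit edges. All other cells are walls, and agents start at the origin.

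The two specialists follow simple paths through the towers, from left to right.

- The first climbs by zigzagging between the left and middle columns, using every left rung. It descends along the right column.
- The second climbs along the left column. It descends by zigzagging between the middle and right columns, starting with the middle one.

Each path has $3\ell+2$ corridors per tower. In every level below the top, the two paths cover all five corridors and share exactly one. So each specialist visits $T$ distinct cells, of which $(\frac13+o(1))T$ are shared. The entropy is $\log(2T)-\frac13\log2+o(1)$, which proves part 1.

**A Cut Inequality.** Fix a policy $\pi$, let $\nu$ be as in Lemma A.1, and put $f(s,s')=\gamma\nu(s)P^\pi(s,s')$. The *flux* of an edge $e=\{s,s'\}$ is $f(e)=f(s,s')+f(s',s)$. The total flux is at most $T$.

For a cell $z$ with hitting time $\tau_z$, let $h(s)=\mathbb E_s\gamma^{\tau_z}$ and $p=p(z)=h(\text{origin})$. The function $r=h-\gamma P^\pi h$ vanishes off $z$. Also $\sum_s\nu r=p$ and $h(z)=1$. Writing $\nabla_eh$ for the difference of $h$ across $e$, Lemma A.1 gives

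$$\sum_ef(e)(\nabla_eh)^2\le2p. \tag{6}$$

Let $A$ be a set of cells that contains $z$ but not the origin. Since $\nu(s')=\sum_sf(s,s')$ for $s'\in A$,

$$p=\sum_{s\in A}\nu(s)r(s)=\sum_{s\notin A,\,s'\in A}f(s,s')h(s')-\sum_{s\in A,\,s'\notin A}f(s,s')h(s').$$

With $1$ in place of $h$, the right side equals $\nu(A)/T$. So for any $h_0\in[0,1]$,

$$p\le\frac{\nu(A)}T+\sum_{e\in\partial A}f(e)\max_{s\in e}|h(s)-h_0|, \tag{7}$$

where $\partial A$ is the set of edges with exactly one end in $A$.

Choose $\phi$ with $M\phi\to0$ and $\phi T^{1/5}\to\infty$, and let $\eta=(\phi T^{1/5})^{-1/4}\to0$. We call

- a cell *frequent* if $p(z)\ge\phi$;
- an edge *weak* if its flux is below $\phi/16$;
- a tower *light* if its cells above the baseline have $\nu$-mass at most $\phi T/4$;
- a level *light* if its edges have total flux at most $K/\eta$.

All but $4/\phi=o(n)$ towers and all but $\eta T/K=o(n\ell)$ levels are light. In the next two steps, $z$ is a frequent cell of a light tower and $T$ is large.

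**Corridors with a Weak Edge.** Suppose $z$ lies in a corridor of a light level, and that the corridor has a weak edge. We claim that $z$ is within distance $\eta K$ of an end of the corridor.

Otherwise, at least $\eta K$ edges $e$ of the corridor lie on the side of $z$ opposite to the weak edge. For each of them, apply (7) to the cells between $e$ and the weak edge, with $h_0$ the value of $h$ at an end of $e$. This gives $f(e)|\nabla_eh|\ge p/2$. Summing over $e$ and using Cauchy–Schwarz and (6), we get $\eta Kp/2\le\sqrt{2pK/\eta}$. Thus $p\le8/(\eta^3K)\le8\eta\phi<\phi$, a contradiction.

**Levels without a Weak Rung.** Call a light level *bridged* if neither rung has a weak edge. We claim that fewer than $\eta\ell$ bridged levels lie below the level of $z$.

In such a level $y$, cut each vertical corridor at an edge of minimum flux. The three cut edges have total flux at most $1/\eta$. The rungs, together with the vertical corridors whose cut edge is not weak, form a connected graph with at most $5K$ edges, none of them weak. By Cauchy–Schwarz, $h$ varies on this graph by at most $\sqrt{80KE_y/\phi}$, where $E_y$ is the contribution of the level to (6).

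Apply (7) to the part of the tower above the cut, with $h_0$ a value of $h$ on a rung:

$$p\le\frac\phi4+\frac{3\phi}{16}+\frac1\eta\sqrt{\frac{80KE_y}\phi}.$$

Hence $E_y\ge\eta^2\phi p^2/(320K)$. If there were at least $\eta\ell$ such levels, (6) would give $p\le640K/(\eta^3\phi\ell)=O(\eta^5\phi)<\phi$, a contradiction.

**Counting Cells.** In a light tower, at most $\eta\ell+1$ bridged levels contain frequent cells. A light level that is not bridged has a rung with a weak edge, so it contains at most $(4+o(1))K$ frequent cells. The remaining towers and levels, and the baseline, contain $o(T)$ cells. There are therefore at most $(\frac43+o(1))T$ frequent cells.

An agent visits any other given cell before time $T$ with probability at most $\gamma^{-T}\phi\le4\phi$. These cells add $O(M\phi T)=o(T)$ to the expected support size. Entropy is at most the logarithm of the support size, so Jensen's inequality completes the proof. ∎

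### A.5. Proof of Theorem 5.1

Set

$$L=\frac{2k}\eta,\quad K=L-2k,\quad q=\Big\lceil\sqrt{T/\eta}\Big\rceil,\quad\ell=\frac{kq}\eta,\quad n=\Big\lfloor\frac{\eta T}{2\ell L}\Big\rfloor,\quad Z=2n\ell L .$$

The hypothesis implies $\sqrt T\ge k^4\eta^{-6}$, so $\eta T/(2\ell L)\ge\eta^{7/2}\sqrt T/(8k^2)\ge2$. Thus $n\ge2$ and $n\ge\eta^{7/2}\sqrt T/(16k^2)$. Using $m\le ck$, we obtain

$$Z\le\eta T,\qquad\frac{3Mk}{cn}\le48\eta^{5/2}\le\eta. \tag{8}$$

**The Switch.** A *switch* consists of a selector, $k$ lanes, and a collector.

- The selector and the collector each have $k$ layers, with positions $1,\dots,k+1$ in every layer. Action $a\in\{0,1\}$ moves from position $x$ to position $\min\{x+a,k+1\}$ of the next layer.
- Lane $i$ has two directed *tracks* of $K$ states each. Track $i^+$ leads from position $i$ of the last selector layer to position $i+1$ of the first collector layer. Track $i^-$ leads from position $i+1$ to position $i$. In the last selector layer, the actions choose among the available tracks.
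- The two *entries* $U$ and $D$ are positions $1$ and $2$ of the first selector layer. From the last collector layer, the agent *exits up* if its position is $k+1$, and *exits down* otherwise.

Every *pass* through a switch visits exactly $L$ states, and a switch has at most $2kL$ states.

For each lane $i$ there are two disjoint routes, one from $U$ through $i^+$ that exits up, and one from $D$ through $i^-$ that exits down. Both take action $1$ for the first $i-1$ selector moves and the first $k-i$ collector moves, and action $0$ for the other moves. Their positions differ by one in every layer.

Given a policy, let $\alpha$ be the probability that a pass from $U$ exits down, and $\beta$ the probability that a pass from $D$ exits up.

**Lemma A.2.** *Each switch has a default lane, depending on the policy, such that a pass from either entry uses another lane with probability at most $2(\alpha+\beta)$.*

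*Proof.* Run independent passes $X$ from $U$ and $Y$ from $D$, and let $I$ and $J$ be their lanes. Let $Y'$ follow $Y$ until it first meets $X$, and follow $X$ afterwards. By the Markov property, $Y'$ has the law of $Y$. Hence

$$1-\alpha-\beta\le\mathbb P(X\text{ exits up},\ Y'\text{ exits down}).$$

On this event $X$ and $Y$ never meet, yet the order of their positions is reversed. They cannot reverse order in the selector or the collector without meeting. Tracks change positions by $\pm1$, so $X$ uses $i^+$ and $Y$ uses $i^-$ for the same $i$. Thus $\mathbb P(I\ne J)\le\alpha+\beta$.

Let $i^*$ be the most likely value of $I$. Then $\mathbb P(I=i^*)\ge\mathbb P(I=J)\ge1-\alpha-\beta$. Also $\mathbb P(J\ne i^*)\le\mathbb P(J\ne I)+\mathbb P(I\ne i^*)\le2(\alpha+\beta)$. ∎

**The Environment.** A *tower* is now a stack of $\ell$ switches, with entries $U_x,D_x$ for $x\in[\ell]$. Switch $x$ exits up to $U_{x+1}$ and down to $D_{x-1}$, where $U_{\ell+1}$ means $D_\ell$. A *ring* consists of $n$ towers in cyclic order, and $D_0$ means the entry $U_1$ of the next tower. The MDP has $c$ disjoint rings. At the initial state the agent chooses a ring and moves to $U_1$ of its first tower.

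The objective is continuous in the policies, so we may assume that the competing policies give positive probability to every action. The successive entries visited by a competing agent then form an irreducible Markov chain on the entries of a ring. For a given policy, call a switch *active* if $\alpha+\beta\ge\eta$, and *deep* if at least $q$ active switches lie below it in its tower.

**Lemma A.3.** *In its first $T$ passes, an agent enters a deep switch in at most $3$ towers in expectation.*

*Proof.* Fix a tower that has a deep switch, and let $b$ be the lowest one. Let $u_x$ and $v_x$ be the probabilities of hitting $U_b$ before $D_0$, starting from $U_x$ and $D_x$ respectively. Then $u_b=1$ and $v_0=0$.

For $1\le x<b$, put $g_x=u_{x+1}-v_{x-1}$. We have $g_x\ge0$, because every route from $D_{x-1}$ to $U_b$ visits $U_{x+1}$. First-step analysis gives $u_x=u_{x+1}-\alpha_xg_x$ and $v_x=v_{x-1}+\beta_xg_x$. Telescoping,

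$$\sum_{x<b}(\alpha_x+\beta_x)g_x=1-u_1+v_{b-1}\le2. \tag{9}$$

Let $e_x$ be the probability of hitting $U_b$ before $D_{x-1}$ from $U_x$, so that $u_x=e_x+(1-e_x)v_{x-1}$. Call a visit to $U_x$ *successful* if the chain then hits $U_b$ before $D_{x-1}$ and, from its next visit to $D_{x-1}$, hits $D_0$ before $U_b$. By the strong Markov property, a visit is successful with probability

$$e_x(1-v_{x-1})=u_x-v_{x-1}\le g_x .$$

Let $F$ be the event that, among the first $T$ entries, $U_b$ appears and $D_0$ appears later. On $F$, take the first such appearance of $D_0$, the last visit to $U_b$ before it, and the last visit to $U_x$ before that. This visit to $U_x$ is successful. Therefore $\mathbb P(F)\le f_xg_x$, where $f_x$ is the expected number of visits to $U_x$ among the first $T$ entries.

Take square roots and sum over the $q$ active switches below $b$. By Cauchy–Schwarz and (9),

$$q\sqrt{\mathbb P(F)}\le\Big(\frac2\eta\sum_xf_x\Big)^{1/2}.$$

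Over all towers, the numbers $f_x$ sum to at most $T$. So the probabilities $\mathbb P(F)$ sum to at most $2T/(\eta q^2)\le2$. Finally, $F$ occurs in every tower where a deep switch was entered, except possibly the tower of the last pass. ∎

**Removing the Initial State.** For every team, the initial state has pooled mass exactly $1/T$. The entropy gap is therefore $1-1/T$ times the gap between the distributions conditioned on the other states. We work with these conditional distributions.

Their time weights $w'_t=w_{t+1}/(1-w_0)$ are nonincreasing, with $w'_0\le2/T$ and $\sum_{t\ge T/\eta}w'_t\le\eta$. For any integer $a\le\eta T$, each residue class of times modulo $a$ has weight at most $1/a+w'_0\le(1+2\eta)/a$. Taking $a=L$ shows that every agent puts mass at most $2\eta$ outside the tracks.

**Entropy of the Specialists.** Give the $m$ specialists distinct pairs (ring, lane). Each follows the two disjoint routes of its lane in every switch of its ring. This is a simple cycle of length $Z$, so it defines a deterministic stationary policy.

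Each track state has pooled mass at most $(1+2\eta)/(mZ)$, and each other state has at most $k$ times that. The entropy is thus at least

$$\log(mZ)-2\eta-2\eta\log k. \tag{10}$$

**Entropy of the Competitors.** Let $W$ be the union of three sets of track states:

1. Those in a default lane of one of the $j$ policies. There are at most $jcZ$.
2. Those in a switch that is active but not deep for one of the policies. There are at most $jcnq\cdot2kK\le\eta jcZ$.
3. Those in a tower where some agent, in its first $T$ passes, enters a switch that is deep for its own policy. By Lemma A.3 and (8), their expected number is at most $3MkZ/n\le\eta cZ$.

A visit outside $W$ is off the tracks, or occurs after the first $T$ passes, or uses a non-default lane of an inactive switch. These cases have expected mass at most $2\eta$, $\eta$ and $2\eta$ respectively. The last bound follows from Lemma A.2, because each pass occupies a deterministic time interval.

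The rings have at most $kcZ$ states in total. Apply (1) to each realization, with weight $1$ on $W$ and $\eta/k$ elsewhere. By Jensen's inequality, the expected entropy is at most

$$\log\big(\mathbb E|W|+\eta cZ\big)+5\eta\log\frac k\eta\ \le\ \log(jcZ)+3\eta+5\eta\log\frac k\eta. \tag{11}$$

By (10) and (11), the conditional gap is at least $\log\frac m{jc}-5\eta-7\eta\log\frac k\eta$. Multiplying this bound by $1-1/T$ loses at most $(\log k)/T\le\eta\log k$. Since $\log(k/\eta)\ge5$, the theorem follows. ∎

### A.6. Proof of Theorem 5.2

Run the team, draw an independent uniform index $I\in[m]$, and let $(s_t)$ be the trajectory of agent $I$. We write $\mathbb E$ for this experiment and $\mathbb E_{\bar\pi}$ for runs of the distilled policy.

Under both laws, the discounted state occupancy solves $\nu=\mu+\gamma\nu P^{\bar\pi}$, which has a unique solution. It follows that, for every function $g$ of two states,

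$$\sum_t\gamma^t\,\mathbb E\,g(s_t,s_{t+1})=\sum_{s,s'}\nu(s)P^{\bar\pi}(s,s')g(s,s')=\sum_t\gamma^t\,\mathbb E_{\bar\pi}\,g(s_t,s_{t+1}). \tag{12}$$

We discard the states with $\nu(s)=0$. The next lemma shows that distillation also keeps second moments under control.

**Lemma A.4.** *Let $W_t\ge0$ be random variables in the team experiment, which may depend on the future. Suppose that $r(s)=\nu(s)^{-1}\sum_t\gamma^t\,\mathbb E[W_t\mathbf 1\{s_t=s\}]$ is finite for every $s$. Then*

$$\mathbb E_{\bar\pi}\Big(\sum_t\gamma^tr(s_t)\Big)^2\le8\sqrt T\ \mathbb E\Big(\sum_t\gamma^{t/2}W_t\Big)^2 .$$

*Proof.* Let $V=r+\gamma P^{\bar\pi}V\ge0$, $V_t=V(s_t)$ and $\mathcal E=\sum_s\nu rV$. By expanding the square and using the Markov property, the left side is at most $2\sum_t\gamma^{2t}\mathbb E_{\bar\pi}[r(s_t)V_t]\le2\mathcal E$.

Along any trajectory, the AM–GM inequality and $1-\gamma=1/T$ give

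$$V_t^2-\gamma V_{t+1}^2\le(1-\gamma)V_t^2+2\gamma V_t|V_{t+1}-V_t|\le2\sqrt T\big[(1-\gamma)V_t^2+\gamma(V_{t+1}-V_t)^2\big].$$

Also $\gamma^uV_u^2=\sum_{t\ge u}\gamma^t(V_t^2-\gamma V_{t+1}^2)$ for every $u$. By (12) and Lemma A.1, we conclude that $\mathbb E\sup_u\gamma^uV_u^2\le4\sqrt T\,\mathcal E$ under the *team's* law.

By the definition of $r$ and Cauchy–Schwarz,

$$\mathcal E=\mathbb E\sum_t\gamma^tW_tV_t\le\Big[\mathbb E\Big(\sum_t\gamma^{t/2}W_t\Big)^2\Big]^{1/2}\big[4\sqrt T\,\mathcal E\big]^{1/2}.$$

Solving for $\mathcal E$ proves the lemma. ∎

**Choosing the Weights.** Let $t_0=\lceil\lambda T\rceil$ and $\theta_t=\gamma^{(t-t_0)_+}$. Using $\log(1/\gamma)\le(1-\gamma)/\gamma$, we have

$$\sum_t\theta_t=t_0+T\le(2+\lambda)T,\qquad-\sum_tw_t\log\theta_t=\frac{\gamma^{t_0+1}}{1-\gamma}\log\frac1\gamma\le e^{-\lambda}.$$

Let $d=\nu/T=\mathbb E\hat d$. For each state $z$, define

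$$W_t^z=\mathbf 1\{s_t=z\}\sqrt{\theta_t/\hat d(z)},\qquad b(z)=\frac1{d(z)}\sum_tw_t\,\mathbb EW^z_t,$$

where $W^z_t=0$ whenever $s_t\ne z$. If $t$ is drawn independently from $w$, then $b(z)$ is the conditional mean of $\sqrt{\theta_t/\hat d(s_t)}$ given $s_t=z$. Jensen's inequality gives

$$2\sum_zd(z)\log b(z)\ge\sum_tw_t\,\mathbb E\log\frac{\theta_t}{\hat d(s_t)}\ge\mathbb E\,\mathcal H(\hat d)-e^{-\lambda}. \tag{13}$$

**Bounding the Moments.** Since $\theta_t\le1$, we have $b(z)d(z)\le\mathbb E\sqrt{\hat d(z)}\le\sqrt{d(z)}$. Hence

$$\sum_zb(z)^2d(z)^2\le1. \tag{14}$$

By Cauchy–Schwarz and $\hat d^I\le m\hat d$,

$$\Big(\sum_t\gamma^{t/2}W^z_t\Big)^2\le mT\sum_t\theta_t\mathbf 1\{s_t=z\}.$$

Let $p_1$ be the empirical distribution of one run of $\bar\pi$. Apply Lemma A.4 to $W^z$, for which $\sum_t\gamma^tr(s_t)=Tb(z)p_1(z)$. Summing over $z$ gives

$$\sum_zb(z)^2\,\mathbb E_{\bar\pi}\,p_1(z)^2\le8(2+\lambda)\,m\sqrt T. \tag{15}$$

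**Returning to the Entropy.** The pooled distribution $p$ of $M$ independent runs of $\bar\pi$ satisfies $\mathbb E_{\bar\pi}p=d$ and $\mathbb E_{\bar\pi}p(z)^2\le d(z)^2+\mathbb E_{\bar\pi}p_1(z)^2/M$. By (2) and Jensen's inequality,

$$\mathcal J_M(\bar\pi)\ge2\sum_zd(z)\log b(z)-\log\sum_zb(z)^2\,\mathbb E_{\bar\pi}\,p(z)^2 .$$

Substituting (13)–(15) proves the theorem. ∎

### A.7. Proof of Corollary 5.3

**Upper Bounds.** Theorem 5.2 with $\lambda=\log(1+2/\epsilon)$ gives $\Delta^{\rm disc}\le\epsilon$ once $M\ge16(2+\lambda)m\sqrt T/\epsilon$. With $\lambda=0$ and $y\ge1$, it gives $\Delta^{\rm disc}\le1+\log(1+16y)\le\log y+4$. The bound $\log m$ is Proposition 3.3(a).

**Lower Bounds.** For a real $\kappa\in(1,m]$, let $c=\lfloor m/\kappa\rfloor$. Then $1\le c<m$, $m/c\ge\kappa$ and $k\le3\kappa$. Theorem 5.1 with $j=1$ gives

$$\Delta^{\rm disc}(m,M,T)\ge\log\kappa-9\eta\log\frac{3\kappa}\eta\qquad\text{whenever}\quad\max\{M,m\}\le\frac{\eta^6}{81\kappa^4}\,m\sqrt T .$$

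For the first claim, take $\kappa=e^{2\epsilon}$, and choose $\eta$ depending only on $\epsilon$ so that the error term is below $\epsilon$. Put $a_\epsilon=\eta^6/(81\kappa^4)$. If $T\ge a_\epsilon^{-2}$, the gap exceeds $\epsilon$ for every $M\le a_\epsilon m\sqrt T$.

For the second claim, take $\kappa=\min\{m,y^{1/5}\}$ and $1/\eta=\lfloor y^{1/40}\rfloor$. The condition holds for large $y$, because $\eta^6\kappa^{-4}y\ge y^{1/20}$, and the error term tends to zero. ∎
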